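\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}
\newcommand{\HH}{\mathbb H}
\newcommand{\EE}{\mathbb E}
\newcommand{\cT}{\mathcal T}
\newcommand{\cL}{\mathcal L}
\newcommand{\sech}{\operatorname{sech}}
\newcommand{\Var}{\operatorname{Var}}
\renewcommand{\Re}{\operatorname{Re}}

\title{A threshold and a square root law for the phases of the weighted cubic mean field Ising model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Can and Dang showed that the cubic mean field Ising model has either one nondegenerate phase, two nondegenerate phases, or one quartic phase. We determine how far this classification extends when the magnetization in the Hamiltonian is replaced by a weighted magnetization with weights in $[1,R]$. It holds for all weight distributions if and only if $R<R_*$, where $R_*\approx5.025$ is given by an explicit minimization, and three phases can coexist if and only if $R>R_*$. For large $R$, the maximal number of coexisting phases and the maximal order of a critical point are both of order $\sqrt R$. The examples use only a ferromagnetic three body interaction, whereas a two body interaction gives at most two phases for every $R$. As an application, we obtain magnetization fluctuations of size $N^{-1/(2n)}$ with weights of size $O(n^2)$.
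\end{abstract}

\section{Introduction}
Mean field Ising ferromagnets with pair interactions have a very rigid phase structure. The reason is the concavity of the magnetization in a positive field, that is, the GHS inequality \cite{EMN}. This concavity survives when the spins carry positive weights, as in the inhomogeneous Curie--Weiss model, which describes the Ising model on annealed random graphs \cite{DGGHP}. For interactions among three spins, concavity no longer controls the stationary equation.

With equal weights the cubic model is nevertheless completely understood. The zero field case was treated by Contucci, Mingione and Osabutey \cite{CMO}, and the case without pair interaction by Mukherjee, Son and Bhattacharya \cite{MSB}. Can and Dang \cite{CD} then obtained the full three-parameter phase diagram. They found only three regimes: a regular single phase, coexistence of two regular phases, and a quartic critical phase. Their proof rests on the fact that the fourth derivative of the binary entropy has a fixed sign.

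Less is known in the inhomogeneous case. Variational formulas for general tensor interactions are proved in \cite{BDM,MSW}, together with structural results for regular tensors. Using the cavity method and numerical computation, Son, Battiston, Lee and Goh \cite{SBLG} found that degree heterogeneity can produce double transitions in the related simplicial Ising model. Janson \cite{J} gave degree distributions for which the $k$-core of a random graph has many transitions. For spin systems, critical points of high order and multiple transitions have classically been produced by designing the single spin law \cite{EN} or the interaction \cite{EE,FS}.

Here we keep the spins $\pm1$ and the Hamiltonian of \cite{CD}, and change only the weights with which the spins enter the magnetization. We ask how unequal the weights may be before the classification fails, and how many phases a given amount of heterogeneity can support. We answer the first question exactly and the second up to absolute constants. We are not aware of earlier bounds for either question.

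\paragraph{The model and free energy.}
Fix $R\ge1$, and let $w_{1,N},\dots,w_{N,N}\in[1,R]$ be weights whose empirical distribution converges to a probability measure $\rho$. For $\sigma\in\{-1,+1\}^N$ and $(K,J,h)\in\mathbb R^3$, set
\begin{equation}\label{model}
m_N=\frac1N\sum_{i=1}^Nw_{i,N}\sigma_i,\qquad
H_N=N\Bigl(\frac K3m_N^3+\frac J2m_N^2+hm_N\Bigr),
\end{equation}
and let $\mu_N=e^{H_N}/Z_N$ be the Gibbs measure. Note that the field also couples to the weighted magnetization. A common factor in the weights can be absorbed into the parameters, so $R$ is a bound on the ratio of two weights. The model of \cite{CD} is the case $R=1$. Define
\[
\Lambda(t)=\int\log\cosh(wt)\,\rho(dw),\qquad I(m)=\sup_{t\in\mathbb R}\{tm-\Lambda(t)\},\qquad \bar w=\int w\,\rho(dw),
\]
and the variational pressure
\[
\phi(m)=\frac K3m^3+\frac J2m^2+hm-I(m),\qquad |m|\le\bar w .
\]
By the G\"artner--Ellis theorem and Varadhan's lemma \cite{DZ}, $N^{-1}\log Z_N\to\log2+\max\phi$, and $m_N$ concentrates near the global maximizers of $\phi$. We call these the \emph{phases}.

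There are finitely many phases $m_1<\dots<m_r$ (see Section~\ref{sec:stat}). Each $m_i$ is \emph{$2k_i$-regular} for some $k_i\ge1$, which means that the first nonzero derivative of $\phi$ at $m_i$ has order $2k_i$. We call $(k_1,\dots,k_r)$ the \emph{type} of the model and $k_1+\dots+k_r$ its \emph{total order}. The three regimes of \cite[Theorem 1.1]{CD} are the types $(1)$, $(1,1)$ and $(2)$. Flipping all spins changes the signs of $K$ and $h$, so negative $K$ need not be considered separately.

\paragraph{Main results: the threshold and the square root law.}
For $x>0$ let
\[
u(x)=x\tanh x,\qquad v(x)=\sqrt{\frac{x^2+3u(x)^2}{6}},
\]
and define
\begin{equation}\label{Rstar}
R_*=\min\Bigl\{\frac yx:\ x,y>0,\ \ u(y)-v(y)\ge u(x)+v(x)\Bigr\}.
\end{equation}
Numerically $R_*\approx5.025$. This decimal value is not used in the proofs.

\begin{theorem}[The threshold]\label{thm:threshold}
\leavevmode
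\begin{enumerate}
\item[(a)] If $R<R_*$, then for every $\rho$ on $[1,R]$ and all $(K,J,h)$ the type is $(1)$, $(1,1)$ or $(2)$.
\item[(b)] If $R=R_*$, there are always at most two phases, but a type $(k)$ with $k\ge3$ occurs for some two-point law $\rho$ on $[1,R]$.
\item[(c)] If $R>R_*$, there are a two-point law $\rho$ on $[1,R]$ and parameters with $K>0$ for which at least three phases coexist.
\end{enumerate}
\end{theorem}

For $K=0$ the total order is at most two, whatever the weights (Lemma~\ref{lem:rolle}). With a cubic term it is unbounded, and our principal result gives its growth rate.

\begin{theorem}[The square root law]\label{thm:sqrt}
There are absolute constants $C,C_0$ with the following properties.
\begin{enumerate}
\item[(a)] \emph{Construction.} Let $k_1,\dots,k_r$ be positive integers with sum $n$, and let $1\le y_1<\dots<y_r\le2$. There are a law $\rho$ on $[1,C_0n^2]$ and $K>0$ such that the model with $J=h=0$ has type $(k_1,\dots,k_r)$, and $(m_1,\dots,m_r)$ is a positive multiple of $(y_1,\dots,y_r)$. On $[1,C_0n^2]$ the law $\rho$ has a density between $C^{-1}w^{-5/2}$ and $Cw^{-5/2}$.
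\item[(b)] \emph{Upper bound.} For every $R\ge1$, every $\rho$ on $[1,R]$ and all $(K,J,h)$, the function $\phi'$ has at most $C\sqrt R$ zeros, counted with multiplicity. In particular, the total order is at most $C\sqrt R$.
\end{enumerate}
\end{theorem}

Thus, over all parameters and all weight laws on $[1,R]$, the largest number of coexisting phases is of order $\sqrt R$. The same is true of the largest $k$ for which the type $(k)$ occurs. Part (b) shows that counting metastable states as well does not change this order.

\paragraph{Fluctuation of the magnetization.}
The only fluctuation scales in \cite{CD} are $N^{-1/2}$ and $N^{-1/4}$. If the weights are the quantiles of the law in Theorem~\ref{thm:sqrt}(a), the type $(n)$ with $n\ge2$ gives the scale $N^{-1/(2n)}$. For the type $(1,\dots,1)$, each of the $n$ phases has positive limiting probability. These statements are proved in Theorem~\ref{thm:fluct}.

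\paragraph{Proof strategy and organization.}
Section~\ref{sec:threshold} proves Theorem~\ref{thm:threshold} by writing the sign of $I^{(4)}$ as a variance inequality. Section~\ref{sec:construction} proves Theorem~\ref{thm:sqrt}(a). The infinite measure $w^{-5/2}dw$ on $(0,\infty)$ gives $\Lambda(t)\propto t^{3/2}$, whose Legendre transform exactly cancels a cubic energy. (The same exponent is known to be marginal for contagion on $3$-uniform hypergraphs \cite{JJK}.) We truncate this measure to a window of the form $[\eta/n,n/\eta]$ and correct it, keeping it positive, so that the error has prescribed zeros and one sign. The error is modelled on a Blaschke product, as in Newman's approximation of $|x|$ \cite{N}. The correction comes from a Remez type inequality and the Hahn--Banach theorem, a standard route to positive quadrature rules \cite{MNW}. Section~\ref{sec:upper} proves Theorem~\ref{thm:sqrt}(b) by showing that the stationary equation has $O(1+\min\{Rs,1/s\})$ solutions at scale $s$. Section~\ref{sec:fluct} treats the fluctuations.

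\paragraph{Notation.}
In Sections~\ref{sec:construction} and~\ref{sec:upper}, $c$ and $C$ are positive absolute constants that may change from line to line. Zeros are counted with multiplicity. We write $\HH=\{z\in\mathbb C:\Re z>0\}$, and $\Rightarrow$ denotes convergence in distribution.

\section{The threshold}\label{sec:threshold}
\subsection{Stationary points and total order}\label{sec:stat}
Let $M=\Lambda'$ and $\chi(t)=\Lambda''(t)=\int w^2\sech^2(wt)\rho(dw)$. The map $M$ is an analytic diffeomorphism from $\mathbb R$ onto $(-\bar w,\bar w)$, and at $m=M(t)$ we have
\begin{equation}\label{ders}
I'=t,\qquad I''=\frac1\chi,\qquad I^{(3)}=-\frac{\chi'}{\chi^3},\qquad I^{(4)}=\frac{3\chi'^2-\chi\chi''}{\chi^5}.
\end{equation}
Hence $\phi$ is analytic on $(-\bar w,\bar w)$ and $\phi'(m)\to\mp\infty$ as $m\to\pm\bar w$. So the phases are interior, finite in number and of finite order. Moreover, $I^{(3)}(m)$ has the sign of $m$, and $I^{(4)}(0)>0$.

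\begin{lemma}\label{lem:rolle}
If the total order is $n$, then $\phi'$ has at least $2n-1$ zeros. In particular, $n\le2$ if $K=0$ or if $I^{(4)}>0$ everywhere.
\end{lemma}
\begin{proof}
The function $\phi'$ vanishes to order $2k_i-1$ at $m_i$, and it has a further zero between any two consecutive phases. In both special cases $\phi^{(3)}=2K-I^{(3)}$ has at most one zero, so $\phi'$ has at most three by Rolle's theorem.
\end{proof}

\subsection{The sign of the fourth derivative}
Call $(x,y)$ \emph{admissible} if it satisfies the constraint in \eqref{Rstar}. Then $x<y$. The pair $(1/3,2)$ is admissible, since $(u+v)(1/3)<0.3<(u-v)(2)$. We have $u-v<0$ near zero, while at infinity $(u\pm v)(x)\sim(1\pm\sqrt{2/3})x$, and the ratio of these two slopes exceeds $6$. So the admissible pairs with $y\le6x$ form a compact set, and the minimum in \eqref{Rstar} is attained.

\begin{proposition}\label{prop:sign}
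For every $\rho$ on $[1,R]$ we have $I^{(4)}\ge0$ if $R\le R_*$, and $I^{(4)}>0$ if $R<R_*$. For $R=R_*$ (respectively $R>R_*$), there are a two-point law on $[1,R]$ and $m_0>0$ with $I^{(4)}(m_0)=0$ (respectively $I^{(4)}(m_0)<0$).
\end{proposition}
\begin{proof}
Since $I$ is even and $I^{(4)}(0)>0$, it suffices to consider $m=M(t)$ with $t>0$. Let $X=wt$, where $w$ has the law $\chi(t)^{-1}w^2\sech^2(wt)\rho(dw)$. Differentiating $\sech^2$ gives
\[
t\chi'/\chi=-2\,\EE u(X),\qquad t^2\chi''/\chi=\EE[6u(X)^2-2X^2].
\]
Hence, by \eqref{ders},
\begin{equation}\label{variance}
\tfrac1{12}\,t^2\chi(t)^3I^{(4)}(M(t))=\EE[v(X)^2]-\Var u(X).
\end{equation}
If $R<R_*$, then $\max(u-v)<\min(u+v)$ on $[t,Rt]$. A number $a$ strictly between these two values satisfies $|u-a|<v$ on $[t,Rt]$. Therefore
\[
\Var u(X)\le\EE[(u(X)-a)^2]<\EE[v(X)^2].
\]
If $R=R_*$, then by continuity the same argument applies with weak inequalities.

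Conversely, let $(x,y)$ be admissible and take $t=x$. Choose $\rho$ on $\{1,y/x\}$ so that $X$ equals $x$ and $y$ with probabilities proportional to $v(y)$ and $v(x)$, respectively. The right side of \eqref{variance} is then
\[
v(x)v(y)\Bigl[1-\Bigl(\frac{u(y)-u(x)}{v(x)+v(y)}\Bigr)^2\Bigr]\le0 .
\]
For a minimizing pair this is zero, by the first part. If $R>R_*$, we may decrease $x$ slightly. This makes the expression negative, because $u+v$ is strictly increasing.
\end{proof}

\subsection{Triple points and completion of the proof}
The next result turns the local condition $I^{(4)}<0$ into a statement about global maximizers.

\begin{proposition}\label{prop:triple}
If $I^{(4)}(m_0)<0$ for some $m_0$, then at least three phases coexist for some $(K,J,h)$ with $K>0$.
\end{proposition}
\begin{proof}
Let $Y$ be uniform on an interval $[m_0-\delta,m_0+\delta]$ on which $I^{(4)}<0$, and put $\Theta(K,J,h)=\max\phi-\EE\phi(Y)$. The function $I$ is bounded, and the maximum of a nonconstant polynomial $Q$ on $[-\bar w,\bar w]$ exceeds $\EE Q(Y)$. By homogeneity, the convex function $\Theta$ tends to infinity at infinity. Fix parameters that minimize it.

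The one-sided derivative of $\Theta$ in the direction of a polynomial $Q$ of degree at most three is $\max_iQ(m_i)-\EE Q(Y)$, and it is nonnegative. By the separation theorem, some probability measure on the phases has the same first three moments as $Y$.

Suppose there are at most two phases. Matching the mean, the variance and the third central moment shows that they are $m_0\pm\delta/\sqrt3$. Both are double zeros of $\phi-\max\phi$. The Hermite interpolation remainder then gives, for some $\xi$ between them,
\[
\phi(m_0)-\max\phi=-\frac{I^{(4)}(\xi)}{24}\cdot\frac{\delta^4}{9}>0,
\]
which is impossible. So there are at least three phases. Lemma~\ref{lem:rolle} gives $K\ne0$, and a spin flip makes $K$ positive.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}]
Parts (a) and (c) follow from Proposition~\ref{prop:sign}, combined with Lemma~\ref{lem:rolle} and Proposition~\ref{prop:triple} respectively.

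Let $R=R_*$. Then $I^{(4)}$ is nonnegative with isolated zeros, so $\phi^{(3)}$ is strictly decreasing. Hence $\phi'$ vanishes at no more than three distinct points, and there are at most two phases. Now take $\rho$ and $m_0$ with $I^{(4)}(m_0)=0$, and choose $(K,J,h)$ so that the first three derivatives of $\phi$ vanish at $m_0$. Then
\[
\phi(m)-\phi(m_0)=-\frac16\int_{m_0}^m(m-s)^3I^{(4)}(s)\,ds<0\qquad(m\ne m_0).
\]
Thus $m_0$ is the only phase, and it is $2k$-regular with $k\ge3$.
\end{proof}

\section{Construction of prescribed phases}\label{sec:construction}
\subsection{An integral representation}
Let $\ell(z)=\log(1+z^2)$ and $L(z)=\log\cosh z$, with the branches on $\HH\cup\{|z|<1\}$ that are real on the real axis. The product formula for $\cosh$ and M\"obius inversion give
\begin{equation}\label{mobius}
L(z)=\sum_{k\text{ odd}}\ell\Bigl(\frac{2z}{\pi k}\Bigr),\qquad
\ell(z)=\sum_{k\text{ odd}}\mu(k)L\Bigl(\frac{\pi z}{2k}\Bigr),
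\end{equation}
where $k\ge1$ and $\mu(k)$ is the M\"obius function. Both series converge absolutely and locally uniformly on $\HH$.

For $z\in\HH$ with $|z|=x$, we have $|\ell(z)|\le2x^2$ if $x\le1/2$, and $|\ell(z)|\le\pi+\bigl|\log|1-x^2|\bigr|+\log(1+x^2)$ in general. Integrating these bounds and summing the first series gives
\begin{equation}\label{Lint}
\int_0^\infty|L(wz)|\,w^{-1-\beta}dw\le C|z|^\beta,\qquad z\in\HH,\quad\beta\in\{\tfrac54,\tfrac32,\tfrac74\}.
\end{equation}

Let $\lambda(dw)=w^{-5/2}dw$ on $(0,\infty)$, and write $\|\cdot\|$ for the norm of $L^1(\lambda)$. For bounded real $g$ put
\[
\cT g(z)=\int_0^\infty L(wz)g(w)\,\lambda(dw),\qquad z\in\HH.
\]
Since $L(wz)=O(\min\{w^2,w\})$ locally uniformly in $z$, this function is holomorphic and may be differentiated under the integral. By scaling, $\cT1(z)=\alpha z^{3/2}$ for a constant $\alpha>0$.

\begin{lemma}\label{lem:rep}
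Let $F$ be holomorphic near $\overline\HH\setminus\{0\}$ and real on $(0,\infty)$. Suppose that $F(0+)=0$ and
\[
[F]:=\sup_{z\in\HH}|z|^{-1/2}|F'(z)|<\infty .
\]
Then $F=\cT g$ for a real function $g$ with $\sup|g|\le C[F]$.
\end{lemma}
\begin{proof}
The harmonic function $\Re F'$ is continuous on $\overline\HH$ and is $O(|z|^{1/2})$, so it is the Poisson integral of its boundary values. For $t>0$ this reads
\[
F'(t)=\frac2\pi\int_0^\infty\frac{t}{t^2+y^2}\Re F'(iy)\,dy .
\]
Integrating in $t$ and putting $w=1/y$, we get $F(t)=\int\ell(wt)b(w)\lambda(dw)$, where $b(w)=\pi^{-1}w^{1/2}\Re F'(i/w)$ satisfies $|b|\le[F]$. By \eqref{mobius} and Fubini's theorem we may take
\[
g(w)=\sum_{k\text{ odd}}\mu(k)\Bigl(\frac\pi{2k}\Bigr)^{3/2}b\Bigl(\frac{2kw}\pi\Bigr).\qedhere
\]
\end{proof}

\subsection{A Remez type inequality}
Fix $k_i,y_i,n$ as in Theorem~\ref{thm:sqrt}(a), and let $t_i=y_i^2\in[1,4]$. Define
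\[
B(z)=\prod_{i=1}^r\Bigl(\frac{z-t_i}{z+t_i}\Bigr)^{2k_i},\qquad
\zeta(z)=\frac{nz}{(1+z)^2},\qquad V=\frac B{1+\zeta}.
\]
The denominator of $V$ compensates for the rapid oscillation of $B$ on the imaginary axis.

\begin{lemma}\label{lem:V}
On $\overline\HH$ we have $|V|\le1$ and
\begin{equation}\label{Vbound}
|1-V(z)|+|zV'(z)|\le C\min\{1,\ n|z|,\ n/|z|\}.
\end{equation}
On $(0,\infty)$ we have $B^2\le2V$.
\end{lemma}
\begin{proof}
Put $\omega=n|z|/(1+|z|^2)$. On $\overline\HH$ each factor of $B$ has modulus at most one, and $|z+t_i|^2\ge1+|z|^2$. Hence $|B|\le1$ and $|zB'|\le16\omega$. Next, $\zeta=n/(z+2+1/z)$ has nonnegative real part, and $\omega/2\le|\zeta|\le\omega$. Also $|z\zeta'|=|\zeta||1-z|/|1+z|\le\omega$.

It follows that $|1+\zeta|\ge\max\{1,\omega/2\}$, so $|V|\le1$ and $|zV'|\le34\min\{1,\omega\}$. Since $V(0)=V(\infty)=1$, integration along rays from $0$ and from $\infty$ gives \eqref{Vbound}.

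For $t>0$, the inequality $(t+t_i)^2\le(1+t^2)(1+t_i^2)$ gives
\[
\Bigl(\frac{t-t_i}{t+t_i}\Bigr)^2=1-\frac{4tt_i}{(t+t_i)^2}\le1-\frac{t}{2(1+t^2)} .
\]
So $0\le B\le e^{-\omega/2}\le2/(1+\zeta)$, which is the last claim.
\end{proof}

Let $\mathcal V$ be the real span of the $4n$ functions
\begin{equation}\label{jets}
w\mapsto\partial_t^jL(wt)\big|_{t=t_i},\qquad1\le i\le r,\quad0\le j<4k_i .
\end{equation}
Each $P\in\mathcal V$ has the form $P(w)=\cL[L(w\,\cdot)]$, where $\cL$ is a linear combination of the functionals $F\mapsto F^{(j)}(t_i)$ with $j<4k_i$.

The functions \eqref{jets} are linearly independent on every interval. Indeed, if $P$ vanishes on an interval, then it vanishes on $\mathbb R$ by analyticity. By \eqref{mobius}, the Taylor coefficient of $z^{2j}$ in $L$ is nonzero for every $j\ge1$. Hence $\cL$ annihilates $t^2Q(t^2)$ for every polynomial $Q$, and $\cL=0$ by Hermite interpolation.

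The following estimate is the source of the ratio $n^2$.

\begin{proposition}\label{prop:remez}
For $0<\eta<1$ let $W=[\eta/n,n/\eta]$. Every $P\in\mathcal V$ satisfies
\[
\int_{W^c}|P|\,d\lambda\le C\eta^{1/4}\|P\| .
\]
\end{proposition}
\begin{proof}
Write $P(w)=\cL[L(w\,\cdot)]$ and set $p(w)=\cL[\ell(w\,\cdot)]$. The dilation $w\mapsto aw$ of the argument multiplies $\|\cdot\|$ by $a^{3/2}$. Thus \eqref{mobius} gives
\begin{equation}\label{Pp}
P(w)=\sum_{k\text{ odd}}p\Bigl(\frac{2w}{\pi k}\Bigr),\qquad\|p\|\le C\|P\| .
\end{equation}
For $F=\cT g$ as in Lemma~\ref{lem:rep} we have $\cL F=\int Pg\,d\lambda$, so
\begin{equation}\label{dual}
|\cL F|\le C[F]\,\|P\| .
\end{equation}
Let $U=1-V^2$. Then $U-1$ vanishes to order $4k_i$ at $t_i$, and $|U|+|zU'|$ obeys the bound in \eqref{Vbound}. We use $U$ to replace $\ell(wz)$ by a function $F$ with $\cL F=p(w)$ and a small value of $[F]$.

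\emph{Small $w$.} If $w\le c/n$, then $|wzU|\le1/2$ on $\overline\HH$. The function $F(z)=\ell(wzU(z))$ satisfies $\cL F=p(w)$, and
\[
|F'(z)|\le Cw^2|zU|\,|U+zU'|\le Cw^2\min\{|z|,n\}\le Cw^2\sqrt{n|z|}.
\]
By \eqref{dual}, $|p(w)|\le C\sqrt n\,w^2\|P\|$.

\emph{Large $w$.} If $w\ge Cn$, then $|U/(wz)|\le1/2$ on $\overline\HH$. Since $\ell(wz)=2\log(wz)+\ell(1/(wz))$, the function
\[
F(z)=U(z)^2\Bigl[2\log(wz)+\ell\Bigl(\frac{U(z)}{wz}\Bigr)\Bigr]
\]
satisfies $\cL F=p(w)$, and $F(0+)=0$. With $y=n|z|$, differentiation gives
\[
|zF'(z)|\le C\min\{1,y\}^2\bigl(1+|\log y|+\log(w/n)\bigr).
\]
Dividing by $|z|^{3/2}=(y/n)^{3/2}$, we obtain $[F]\le Cn^{3/2}(1+\log(w/n))\le C\sqrt n\,w$. Thus $|p(w)|\le C\sqrt n\,w\|P\|$.

Integrating the two bounds shows that, for all $\varepsilon$ below an absolute constant,
\[
\int_0^{\varepsilon/n}|p|\,d\lambda+\int_{n/\varepsilon}^\infty|p|\,d\lambda\le C\min\{1,\sqrt\varepsilon\}\,\|P\| .
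\]
For larger $\varepsilon$ this holds by \eqref{Pp}. We apply it to the $k$th term of the series in \eqref{Pp}, with $\varepsilon=\pi k\eta/2$. Since $\min\{1,\sqrt\varepsilon\}\le\varepsilon^{1/4}$, we get
\[
\int_{W^c}|P|\,d\lambda\le C\sum_{k\ge1}k^{-3/2}(k\eta)^{1/4}\|P\|\le C\eta^{1/4}\|P\|.\qedhere
\]
\end{proof}

\subsection{The weight distribution}
\begin{proposition}\label{prop:measure}
There are an absolute constant $\eta\in(0,1)$ and a measure $\tilde\rho$ on $W=[\eta/n,n/\eta]$, with $\frac12\le d\tilde\rho/d\lambda\le\frac32$ on $W$, such that
\[
t\mapsto\int L(wt)\,\tilde\rho(dw)-\alpha t^{3/2}
\]
attains its maximum over $[0,\infty)$ exactly at $t_1,\dots,t_r$, and $t_i$ is $2k_i$-regular.
\end{proposition}
\begin{proof}
\emph{The main term.} By Lemma~\ref{lem:V}, $[z^{3/2}V]\le C$. Lemma~\ref{lem:rep} therefore gives an absolute constant $\delta>0$ and a function $g_0$ with
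\[
E_0(t):=\delta t^{3/2}V(t)=\cT g_0(t),\qquad|g_0|\le\tfrac14 .
\]
The function $E_0$ is positive on $(0,\infty)$, except for zeros of order $2k_i$ at the points $t_i$.

\emph{Truncation.} For small $\eta$, Proposition~\ref{prop:remez} shows that
\[
P\mapsto-\int_{W^c}P\,(1-g_0)\,d\lambda
\]
has norm at most $C\eta^{1/4}$ on $\mathcal V$, viewed as a subspace of $L^1(W,\lambda)$. By the Hahn--Banach theorem, this functional is represented by a function $g_1$ on $W$ with $|g_1|\le C\eta^{1/4}$. Extend $g_1$ by $1-g_0$ on $W^c$. Then $\int Pg_1\,d\lambda=0$ for all $P\in\mathcal V$. This means that $E_1:=\cT g_1$ vanishes to order at least $4k_i$ at each $t_i$.

\emph{The sign of the error.} We claim that $E_1\ge-E_0/2$ on $(0,\infty)$ if $\eta$ is a small absolute constant. For all $w>0$,
\[
|g_1(w)|\le C\eta^{1/4}\bigl(1+(nw)^{-1/4}+(w/n)^{1/4}\bigr).
\]
Put $\Omega(z)=1+(z/n)^{1/4}+(nz)^{-1/4}$. By \eqref{Lint}, $|E_1(z)|\le C\eta^{1/4}|z|^{3/2}\Omega(|z|)$ on $\HH$. Also $\Re\Omega(z)\ge\cos(\pi/8)\,\Omega(|z|)$. So $E_1/(z^{3/2}\Omega)$ is holomorphic and bounded by $C\eta^{1/4}$ on $\HH$. It vanishes at the zeros of the Blaschke product $B^2$, with multiplicity. The Schwarz lemma and Lemma~\ref{lem:V} give
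\begin{equation}\label{E1}
|E_1(t)|\le C\eta^{1/4}t^{3/2}\Omega(t)B(t)^2\le C\eta^{1/4}\Omega(t)E_0(t),\qquad t>0 .
\end{equation}
By \eqref{Vbound}, there is an absolute constant $C_1$ such that $V(t)\ge1/2$ for $t\notin[1/(C_1n),C_1n]$. Inside this interval $\Omega\le C$, and \eqref{E1} proves the claim there. Outside it, we use that $g_1\ge-C\eta^{1/4}$ everywhere and $L\ge0$ on $\mathbb R$. This gives $E_1(t)\ge-C\eta^{1/4}t^{3/2}\ge-C\eta^{1/4}E_0(t)$. We now fix $\eta$ so that the claim holds and $|g_1|\le1/8$ on $W$.

\emph{Removing the maximum at zero.} The functions \eqref{jets} are linearly independent on $W$. So there is a bounded $g_2$, supported on $W$, such that $E_2:=1+\cT g_2$ vanishes to order at least $4k_i$ at each $t_i$. The ratio $E_2/E_0$ tends to $+\infty$ at zero, tends to $0$ at each $t_i$, and is bounded at infinity. Hence it is bounded below. For small $\gamma>0$ we therefore have $|\gamma g_2|\le1/8$ and
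\[
E:=E_0+E_1+\gamma E_2\ge E_0/4 .
\]
Moreover, $E(0)=\gamma>0$, and $E/E_0\to1$ at each $t_i$.

The measure $d\tilde\rho=(1-g_0-g_1-\gamma g_2)\,d\lambda$ vanishes off $W$ and has the required density on $W$. It satisfies
\[
\int L(wt)\,\tilde\rho(dw)-\alpha t^{3/2}=\gamma-E(t),
\]
and the proposition follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sqrt}(a)]
Let $\rho$ be the image of $\tilde\rho/\tilde\rho(W)$ under $w\mapsto nw/\eta$. It is supported on $[1,C_0n^2]$ with $C_0=\eta^{-2}$, and its density there is comparable to $w^{-5/2}$. Define $K$ by $\frac23K^{-1/2}=\alpha(n/\eta)^{3/2}/\tilde\rho(W)$. By Proposition~\ref{prop:measure}, the function
\begin{equation}\label{psi}
\psi(t)=\Lambda(t)-\tfrac23K^{-1/2}t^{3/2},\qquad t\ge0,
\end{equation}
has exactly the global maximizers $\tau_i=\eta t_i/n$, and $\tau_i$ is $2k_i$-regular.

Take $J=h=0$. Since $\phi(-m)<\phi(m)$ for $m>0$, all phases are nonnegative. For $m,t\ge0$, Young's inequality states that $\frac K3m^3+\frac23K^{-1/2}t^{3/2}\ge tm$, with equality at $t=Km^2$. Likewise $I(m)+\Lambda(t)\ge tm$, with equality at $m=M(t)$. Hence
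\[
\phi(M(t))\ge\psi(t),\qquad\psi(Km^2)\ge\phi(m).
\]
So $\max\phi=\max\psi$, every $M(\tau_i)$ is a phase, and every phase $m$ satisfies $Km^2\in\{\tau_1,\dots,\tau_r\}$. As $\psi'(\tau_i)=0$, the phases are exactly
\[
m_i=M(\tau_i)=\sqrt{\tau_i/K}=y_i\sqrt{\eta/(nK)} .
\]
Finally, the identity
\begin{equation}\label{phipsi}
\phi'(M(t))=KM(t)^2-t=K\bigl(M(t)+\sqrt{t/K}\bigr)\psi'(t)
\end{equation}
shows that $m_i$ is $2k_i$-regular.
\end{proof}

\section{The upper bound}\label{sec:upper}
\subsection{Reduction of the stationary equation}
By symmetry and the proof of Lemma~\ref{lem:rolle}, we may assume $K>0$. Put $m_0=-J/(2K)$ and $t_0=h-J^2/(4K)$, so that
\[
\phi'(M(t))=K(M(t)-m_0)^2-(t-t_0).
\]
We have $\phi^{(3)}>0$ for $m\le0$ and $\phi''<0$ for $m\le m_0$. These two regions thus contain at most three zeros of $\phi'$. Let $a=\max\{t_0,0\}$ and $b=\max\{-t_0,0\}$. The remaining zeros correspond, with the same multiplicities, to zeros of $\sqrt K(M(t)-m_0)-\sqrt{t-t_0}$ in $(a,\infty)$. We differentiate once and write $t=a+z$. With $S=\sech^2$ and $\nu(dw)=2\sqrt Kw^2\rho(dw)$, set
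\[
f(z)=\int S(w(a+z))\,\nu(dw),\qquad f_0(z)=(b+z)^{-1/2}.
\]
Let $Z(A)$ be the number of zeros of $f-f_0$ in $A$. By Rolle's theorem,
\begin{equation}\label{reduction}
\phi'\text{ has at most }4+Z((0,\infty))\text{ zeros.}
\end{equation}

For $z=x+iy\in\HH$ let $\varkappa(z)=|z|/x$. Since $(x^2+y^2)\sin^2y\le y^2(1+x^2)\le y^2\cosh^2x$, we have
\[
|\cosh z|^2=\cosh^2x-\sin^2y\ge\varkappa(z)^{-2}\cosh^2x .
\]
Together with $|\sinh z|\le\cosh x$, this gives
\begin{equation}\label{sech}
|S(z)|\le\varkappa(z)^2S(x),\qquad|\tanh z|\le\varkappa(z).
\end{equation}
We shall also use that $\varkappa(w(a+z))\le\varkappa(z)$, and that $-2S\le S'\le0$ on $[0,\infty)$.

\subsection{Zeros at small scales}
The first estimate uses only the upper bound on the weights.

\begin{proposition}\label{prop:small}
For every $s>0$, $Z((0,s])\le2+CRs$.
\end{proposition}
\begin{proof}
Let $x_0=1/(8R)$. We find a holomorphic function $F$ on $\HH$ that has at least $Z((0,s])-2$ zeros in $(0,s]$, has none in $(0,x_0]$, and satisfies
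\begin{equation}\label{growth}
|F(z)|\le C|z/x_0|^5|F(x_0)|\qquad(\Re z\ge x_0/2).
\end{equation}
Note that $1\le\varkappa(z)\le2|z|/x_0$ in this half-plane. The derivative of $f/f_0$ is a positive multiple of $f+2(b+z)f'$ on $(0,\infty)$. So, by Rolle's theorem, both this function and its derivative have enough zeros. At least one of $a$ and $b$ is zero.

If $b=0$, take $F=f+2zf'$. On $(0,x_0]$ we have $|f'|\le2Rf$, hence $F\ge f/2\ge e^{-1/4}f(0)/2$. By \eqref{sech}, $|F(z)|\le(\varkappa^2+4R|z|\varkappa^3)f(0)$. This proves \eqref{growth}.

If $a=0$, take $F=3f'+2(b+z)f''$, and let $\nu_2=\int w^2d\nu$. Here $S''=S\cdot(6\tanh^2-2)$, which is at most $-1$ on $[0,1/8]$. Thus $F(x)\le-2(b+x)\nu_2$ on $(0,x_0]$. By \eqref{sech}, $|f''(z)|\le8\varkappa^4\nu_2$. Since $f'(0)=0$, integration along a ray gives $|f'(z)|\le8|z|\varkappa^4\nu_2$. So $|F(z)|\le40(b+|z|)\varkappa^4\nu_2$, and \eqref{growth} holds again.

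Let $z_j$ be the zeros of $F$ in $(x_0,s]$. On $\Re z>x_0/2$, the function $(x_0/z)^5F(z)/F(x_0)$ is bounded by $C$. It keeps this bound after division by the Blaschke factors $(z-z_j)/(z+z_j-x_0)$. Evaluating at $x_0$ gives
\[
1\le C\prod_j(1-x_0/z_j)\le C\prod_je^{-x_0/s}.
\]
So there are at most $Cs/x_0$ such zeros.
\end{proof}

\subsection{Zeros at large scales and completion of the proof}
The second estimate uses only the lower bound on the weights. Large weights can make $f$ enormous just to the left of its intersections with $f_0$, which spoils a direct use of Jensen's formula. We first use the positivity of $\nu$ to discard them.

\begin{proposition}\label{prop:large}
Let $\varepsilon=10^{-5}$. For every $s\in(0,1]$, $Z([s,(1+\varepsilon)s])\le C/s$.
\end{proposition}
\begin{proof}
Let $x_1\le\dots\le x_{2q}$ be zeros in this interval, with $q\ge10$. We must show that $q\le C/s$. Put $\beta=f_0(s)$. By Rolle's theorem, there is $\xi\in[x_1,x_{q+1}]$ with $f^{(q)}(\xi)=f_0^{(q)}(\xi)$. Hence
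\[
|f^{(q)}(\xi)|\le q!\,s^{-q}\beta,\qquad f(\xi)\le f(x_1)\le\beta .
\]

\emph{Step 1: a moment bound.} For $x>0$ we have
\[
(-1)^jS^{(j)}(x)=4\cdot2^j\sum_{k\ge1}(-1)^{k-1}k^{j+1}e^{-2kx}.
\]
If $j\le q\le x$, each term of the series is at most half the previous one in absolute value. So
\begin{equation}\label{tail}
2\cdot2^je^{-2x}\le(-1)^jS^{(j)}(x)\le4\cdot2^je^{-2x}\qquad(0\le j\le q\le x).
\end{equation}
If $w\le q/s$ and $|z-\xi|=s/2$, then \eqref{sech} gives $|S(w(a+z))|\le2e^qS(w(a+\xi))$. By Cauchy's estimate, these weights contribute at most $2\,q!\,(2e/s)^q\beta$ to $|f^{(q)}(\xi)|$. For all other weights, \eqref{tail} applies. Since $q!\,(1+2(2e)^q)\le2(6q)^q$, we obtain
\begin{equation}\label{moment}
\int_{w>q/s}(ws)^qe^{-2w(a+\xi)}\,\nu(dw)\le(3q)^q\beta .
\end{equation}

\emph{Step 2: removal of the large weights.} Let $d=s/50$. Write $f=f_1+f_2$, where $f_1$ is the integral over $w\le q/d$ and $f_2$ is the integral over $w>q/d$. By \eqref{tail} and \eqref{moment},
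\[
|f_2^{(j)}(x)|\le4\beta\,(2q/d)^j(3/50)^q\qquad(x\ge\xi,\ 0\le j\le q).
\]
Let $\Pi$ be the polynomial of degree less than $q$ that interpolates $f_2$ at $x_{q+1},\dots,x_{2q}$, with multiplicity. All these nodes lie in $[\xi,\infty)$. On the disc $D=\{|z-s|\le2\varepsilon s\}$, Newton's formula gives
\[
|\Pi(z)|\le4\beta(3/50)^q\sum_{j\ge0}\frac{(2q)^j}{j!}\le4\beta2^{-q}.
\]
The nodes are zeros of $f-f_0$, so $\Pi$ also interpolates $f_0-f_1$. On the circle $|z-s|=d$ we have $|f_0|\le2\beta$. We also have $\Re z\ge x_1-2d$ there, so $|f_1|\le2e^{4q}f_1(x_1)\le2e^{4q}\beta$. Hermite's contour formula for the remainder gives, on $D$,
\[
|f_0-f_1-\Pi|\le\frac{d}{d-2\varepsilon s}\cdot4e^{4q}\beta\Bigl(\frac{3\varepsilon s}{d-\varepsilon s}\Bigr)^q\le5\beta2^{-q}.
\]
Since $|f_0|\ge0.9\beta$ on $D$, the ratio $\Phi=f_1/f_0$ satisfies
\begin{equation}\label{close}
|\Phi-1|\le10\cdot2^{-q}<\tfrac12\qquad\text{on }D .
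\end{equation}

\emph{Step 3: propagation of smallness.} All weights are at least one, so
\begin{equation}\label{decay}
\Phi'(x)/\Phi(x)\le-2\tanh1+\tfrac12\le-1\qquad(x\ge1).
\end{equation}
Thus $\Phi(3)\le e^{-2}\Phi(1)$. It follows that there is a first point $x_*>s$ with $|\Phi(x_*)-1|=1/2$, and $s+2\varepsilon s<x_*\le3$.

Let $\Delta=\{|z-x_*|\le x_*-s\}$. For $z\in\Delta$ with real part $x$, we have $s\le x\le2x_*$ and $|z|^2\le2x_*x$. The last inequality says that $\varkappa(z)\le2x_*/|z|$. By monotonicity and the choice of $x_*$,
\[
f_1(x)\le f_1(\min\{x,x_*\})\le\tfrac32f_0(\min\{x,x_*\})\le\tfrac32f_0(x/2).
\]
Then \eqref{sech} gives $|\Phi(z)|\le\frac32\varkappa^2\sqrt{2\varkappa}\le3\varkappa^3$. So
\[
G(z)=(\Phi(z)-1)(z/x_*)^3
\]
satisfies $|G|\le32$ on $\Delta$, and $|G(x_*)|=1/2$.

The circle $\partial\Delta$ passes through $s$, and an arc of length $4\varepsilon s$ lies in $D$. This is at least a fraction $\varepsilon s/5$ of the circle. On this arc $|z|\le x_*$, so $|G|\le10\cdot2^{-q}$ by \eqref{close}. The mean value inequality for $\log|G|$ now gives
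\[
\log\tfrac12\le\log32+\frac{\varepsilon s}5\log(10\cdot2^{-q}),
\]
and therefore $q\le C/s$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sqrt}(b)]
The bound \eqref{decay} also holds for $f/f_0$, so $Z([1,\infty))\le1$. Let $s=R^{-1/2}$. Cover $[s,1]$ by intervals as in Proposition~\ref{prop:large}, with left endpoints $(1+\varepsilon)^js\le1$. Together with Proposition~\ref{prop:small}, this gives
\[
Z((0,\infty))\le3+CRs+\sum_{j\ge0}\frac C{(1+\varepsilon)^js}\le C\sqrt R .
\]
The theorem follows from \eqref{reduction} and Lemma~\ref{lem:rolle}.
\end{proof}

\section{Fluctuation of the magnetization}\label{sec:fluct}
Coexistence is sensitive to small changes in the weights. We check that the phases constructed above are seen by the finite systems for a natural choice of weights.

\begin{theorem}[Magnetization limit laws]\label{thm:fluct}
Let $\rho$ and $K$ be as constructed for Theorem~\ref{thm:sqrt}(a), and let $J=h=0$. Let $w_{i,N}$ be the quantile of $\rho$ of order $(i-\frac12)/N$. The following hold under $\mu_N$ as $N\to\infty$.
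\begin{enumerate}
\item[(a)] For the type $(1,\dots,1)$, $m_N\Rightarrow\sum_{i=1}^np_i\delta_{m_i}$ with all $p_i>0$.
\item[(b)] For the type $(n)$ with $n\ge2$, $N^{1/(2n)}(m_N-m_1)\Rightarrow Y$, where $Y$ has density proportional to $\exp\{\phi^{(2n)}(m_1)x^{2n}/(2n)!\}$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $T\subset(0,\infty)$ be a compact interval with all the $\tau_i$ in its interior, and put $\Lambda_N(t)=N^{-1}\sum_iL(w_{i,N}t)$. The quantile function of $\rho$ is Lipschitz, since the density is bounded below on an interval. For a Lipschitz function $g$ on $[0,1]$, the difference $\sum_ig((i-\frac12)/N)-N\int_0^1g$ is the integral of $g'$ against a bounded sawtooth function of period $1/N$ and mean zero. It tends to zero by the Riemann--Lebesgue lemma, and is bounded by $\sup|g'|$. Consequently $\Lambda_N'=M+O(1/N)$ uniformly on $T$, and by equicontinuity $N(\Lambda_N-\Lambda)\to0$ uniformly on $T$.

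We use an analogue of the Hubbard--Stratonovich transformation. On $\{-1,+1\}^N\times T$, consider the probability measure
\[
\mathbb Q_N(\sigma,dt)\propto\exp\bigl\{N\bigl(tm_N-\tfrac23K^{-1/2}t^{3/2}\bigr)\bigr\}\,dt .
\]
The marginal density of $t$ is proportional to $(1+o(1))e^{N\psi(t)}$, with $\psi$ as in \eqref{psi}. Given $t$, the spins are independent, and $m_N$ has mean $\Lambda_N'(t)$ and variance $O(1/N)$. So $m_N=M(t)+O_P(N^{-1/2})$.

Laplace's method in $t$ now gives (a) under $\mathbb Q_N$. In case (b) we have $\psi''(\tau_1)=0$, that is, $2Km_1\chi(\tau_1)=1$. Then \eqref{phipsi} shows that $\phi(M(t))-\phi(m_1)\sim\psi(t)-\psi(\tau_1)$ as $t\to\tau_1$. Since $N^{-1/2}=o(N^{-1/(2n)})$, Laplace's method also gives (b) under $\mathbb Q_N$.

It remains to return to $\mu_N$. Uniformly for $m$ in a small neighbourhood of the phases,
\[
\int_Te^{N(tm-\frac23K^{-1/2}t^{3/2})}dt=(1+o(1))\sqrt{4\pi Km/N}\;e^{NKm^3/3}.
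\]
Under both $\mu_N$ and $\mathbb Q_N$, the magnetization lies in this neighbourhood with probability tending to one. On that event, $\mu_N$ is the spin marginal of $\mathbb Q_N$ reweighted by a constant multiple of $(1+o(1))m_N^{-1/2}$. This multiplies the masses in (a) by positive constants and leaves the limit in (b) unchanged.
\end{proof}

\begin{thebibliography}{99}
\bibitem{BDM} S.~Bhattacharya, N.~Deb and S.~Mukherjee, Gibbs measures with multilinear forms, arXiv:2307.14600.
\bibitem{CD} V.~H.~Can and V.~T.~Dang, Phase diagram and fluctuations in the cubic mean field Ising model, arXiv:2610.25653.
\bibitem{CMO} P.~Contucci, E.~Mingione and G.~Osabutey, Limit theorems for the cubic mean-field Ising model, \emph{Ann. Henri Poincar\'e} (2024), arXiv:2303.14578.
\bibitem{DZ} A.~Dembo and O.~Zeitouni, \emph{Large Deviations Techniques and Applications}, 2nd ed., Springer, 1998.
\bibitem{DGGHP} S.~Dommers, C.~Giardin\`a, C.~Giberti, R.~van der Hofstad and M.~L.~Prioriello, Ising critical behavior of inhomogeneous Curie--Weiss models and annealed random graphs, \emph{Comm. Math. Phys.} 348 (2016).
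\bibitem{EE} T.~Eisele and R.~S.~Ellis, Multiple phase transitions in the generalized Curie--Weiss model, \emph{J. Stat. Phys.} 52 (1988).
\bibitem{EMN} R.~S.~Ellis, J.~L.~Monroe and C.~M.~Newman, The GHS and other correlation inequalities for a class of even ferromagnets, \emph{Comm. Math. Phys.} 46 (1976).
\bibitem{EN} R.~S.~Ellis and C.~M.~Newman, Limit theorems for sums of dependent random variables occurring in statistical mechanics, \emph{Z. Wahrsch. Verw. Gebiete} 44 (1978).
\bibitem{FS} R.~Fern\'andez and J.~Slawny, Inequalities and many phase transitions in ferromagnetic systems, \emph{Comm. Math. Phys.} 121 (1989).
\bibitem{J} S.~Janson, On percolation in random graphs with given vertex degrees, \emph{Electron. J. Probab.} 14 (2009).
\bibitem{JJK} B.~Jhun, M.~Jo and B.~Kahng, Simplicial SIS model in scale-free uniform hypergraph, arXiv:1910.00375.
\bibitem{MNW} H.~N.~Mhaskar, F.~J.~Narcowich and J.~D.~Ward, Spherical Marcinkiewicz--Zygmund inequalities and positive quadrature, \emph{Math. Comp.} 70 (2001).
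\bibitem{MSW} S.~Mukherjee, A.~Sen and Q.~Wu, Joint parameters estimation in cubic tensor model, arXiv:2607.29619.
\bibitem{MSB} S.~Mukherjee, J.~Son and B.~B.~Bhattacharya, Fluctuations of the magnetization in the $p$-spin Curie--Weiss model, \emph{Comm. Math. Phys.} 387 (2021).
\bibitem{N} D.~J.~Newman, Rational approximation to $|x|$, \emph{Michigan Math. J.} 11 (1964).
\bibitem{SBLG} G.~Son, F.~Battiston, D.-S.~Lee and K.-I.~Goh, Competing heterogeneities shape ordering via higher-order interactions, arXiv:2605.30948.
\end{thebibliography}
\end{document}
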